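# EXPONENTIALLY LARGE $L^\infty$-STABILITY CONSTANTS FOR OPTIMAL CONTROL OF THE DOUBLE INTEGRATOR WITH MIXED POINTWISE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear-quadratic problem for the double integrator with a control bound and a state constraint regularized by the term $\varepsilon u$. We determine, up to powers of $\varepsilon$, the modulus of continuity of the optimal control in $L^q$, $2\le q\le\infty$, in the worst case over the reference parameters in the unit ball at which the two constraints are separated by $\varepsilon/4$. The constant in the Hölder estimate of order $1/2$ is at most polynomial in $1/\varepsilon$ in $L^2$, but it equals $\exp((\kappa+o(1))/\sqrt\varepsilon)$ in $L^\infty$, where $\kappa=0.2436\ldots$. A lower bound $\exp(c/\sqrt\varepsilon)$ persists for every regularization $\mu I+V$, causal or not, within operator distance $\varepsilon$ of the control-to-state map, provided that $\mu>0$ and that $1/\mu$ and the integral kernel of $V$ are polynomially bounded in $1/\varepsilon$.

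**Keywords.** Hölder stability; Lavrentiev regularization; Lower bound; Mixed pointwise constraint; Parametric resonance.

## 1. INTRODUCTION

We are concerned with the following family of problems. Given $\varepsilon\in(0,1]$ and a parameter $w=(a,b)\in L^\infty([0,1],\mathbb R^2)$, let $\hat u_w\in L^2([0,1],\mathbb R)$ and $\hat y_w$ be the solution of

$$\int_0^1\Big(\tfrac12u(t)^2-b(t)u(t)\Big)dt\to\min \tag{1.1}$$

s.t.

$$\ddot y=u,\qquad y(0)=\dot y(0)=0, \tag{1.2}$$

$$y(t)+a(t)+\varepsilon u(t)\le0\quad\text{a.e. }t\in[0,1], \tag{1.3}$$

$$u(t)\le0\quad\text{a.e. }t\in[0,1]. \tag{1.4}$$

Constraint (1.3) is the Lavrentiev regularization (see [13]) of the state constraint $y+a\le0$. We write $y=Ku$, where $(Ku)(t)=\int_0^t(t-s)u(s)ds$.

For a nonlinear class that contains this problem, Kien, Qin and Wen [10, Theorem 2.1] proved that, for $w$ near a reference parameter $\bar w$,

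$$\|\hat u_w-\hat u_{\bar w}\|_2\le l_*\|w-\bar w\|_\infty^{1/2},\qquad \|\hat u_w-\hat u_{\bar w}\|_\infty\le l_1\|w-\bar w\|_\infty^{1/2}. \tag{1.5}$$

The second estimate requires their separation hypothesis $(H4)$, which here reads $\inf_t|\hat y_{\bar w}(t)+\bar a(t)|>0$. Elliptic counterparts were obtained in [11, 15]. Lipschitz estimates are known for elliptic problems with the same pair of constraints and separated active sets [2], and for parabolic problems with one mixed constraint [9]. For pure state constraints, see [7].

In these results on mixed constraints the constraint is fixed, whereas a regularization is used with small $\varepsilon$. We therefore ask whether the $L^\infty$ estimate in (1.5) can be given a constant that is polynomial in $1/\varepsilon$, possibly after lowering the exponent or changing the regularization.

The answer is negative. In the worst case over reference parameters in the unit ball that satisfy $(H4)$ with margin $\varepsilon/4$, a Hölder estimate of order $\alpha$ in $L^q$, $2\le q\le\infty$, has a polynomial constant exactly when $\alpha\le1/q$. Above this threshold the constant grows exponentially in $1/\sqrt\varepsilon$, and we compute the rate. Thus, among estimates with polynomial constants, the exponent $1/2$ in the first part of (1.5) is optimal, and the second part fails for every positive exponent.

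Our main result is that no better choice of the mixed constraint repairs this, within a large linear class. We replace $\varepsilon I+K$ by any operator $\mu I+V$ at distance at most $\varepsilon$ from $K$, where $\mu>0$ and $V$ is an integral operator that need not be causal. An exponential lower bound remains whenever $1/\mu$ and the kernel are polynomially bounded. The reference parameters in these results depend on $\varepsilon$ and may be discontinuous. For a system with two controls we also obtain exponential sensitivity at one fixed continuous parameter. We know of no earlier exponential lower bounds for the constants in (1.5).

Several ingredients are known. Lipschitz constants of quadratic programs and complementarity problems are classically estimated through submatrices of the constraint matrix [5, 8]. The difficulty of regularizing Volterra equations of higher order by causal methods is discussed in [12]. For the $r$-fold integrator, however, the equation $\varepsilon y^{(r)}+y=0$ is unstable only if $r\ge3$. Here $r=2$, and either constraint alone gives polynomial constants. The growth comes from alternating between the two constraints, which excites a parametric resonance. Optimal excitation of an oscillator is studied in [3], and the maximal Lyapunov exponent of planar trace-free switched systems is computed in [1]. Lemma 3.3 below is a special case of that problem, which we treat directly. For noncausal regularizations we adapt the proof that a polynomial with the sign of parity must have full degree [4, 14].

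Section 2 contains the statements and Section 3 the lemmas. The four theorems are proved in Sections 4–7.

## 2. ASSUMPTIONS AND STATEMENT OF THE MAIN RESULTS

We write $L^q=L^q([0,1],\mathbb R)$ and $\|w\|_\infty=\max\{\|a\|_\infty,\|b\|_\infty\}$. Operator norms $\|\cdot\|$ refer to $L^2$. Functions in $L^2(E)$ are extended by zero, and $1_E$ is the indicator of $E$. The letters $c,C$ denote positive absolute constants.

To treat all regularizations together, we consider

$$(P(w))\qquad \int_0^1\big(\tfrac12u^2-bu\big)dt\to\min,\qquad Vu+a+\mu u\le0,\quad u\le0,$$

where $(Vu)(t)=\int_0^1k(t,s)u(s)ds$. We use two hypotheses.

$(A1)$ $0<\mu\le1$, and $k$ is real and measurable with $|k|\le M$, where $M\ge1$.

$(A2)$ $k\ge0$.

Put $p=M/\mu$. Problem (1.1)–(1.4) is the case $\mu=\varepsilon$, $V=K$, $M=1$, $p=1/\varepsilon$. If $(P(w))$ is feasible, its unique solution $\hat u_w$ is the projection of $b$ onto the feasible set. We then set $g_w=V\hat u_w+a$.

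**Definition 2.1.** Let $\mathcal W$ be the set of all $\bar w$ such that $\|\bar w\|_\infty\le1$, $(P(\bar w))$ is feasible and $|g_{\bar w}|\ge1/(4p)$ a.e. For $2\le q\le\infty$ and $\delta,\alpha\in(0,1]$, define

$$\omega_q(\delta)=\sup\big\{\|\hat u_w-\hat u_{\bar w}\|_q:\ \bar w\in\mathcal W,\ \|w-\bar w\|_\infty\le\delta,\ (P(w))\text{ is feasible}\big\},$$

$$l_q(\alpha)=\sup_{0<\delta\le1}\delta^{-\alpha}\omega_q(\delta).$$

For (1.1)–(1.4), all hypotheses of [10, Theorem 2.1] hold at every $\bar w\in\mathcal W$. Smoothness and the second-order condition are immediate, and $(H4)$ holds with margin $\varepsilon/4$. The sign condition $(H3)$ of [10] is stated for nonpositive system matrices, while the proof of Lemma 4.1 there uses nonnegative ones. Our problem meets both versions, with the states $(y,-\dot y)$ and $(y,\dot y)$, respectively.

**Definition 2.2.** Put $H=V/\mu$ and $T=I+H$. For $E\subset[0,1]$ of positive measure, define $T_E:L^2(E)\to L^2(E)$ by $T_Ev=1_ETv$. Set

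$$\Gamma=\Gamma(\mu,V)=\sup_E\|T_E^{-1}\|,$$

with $\Gamma=\infty$ if some $T_E$ is not invertible.

Since $\|T_E-I\|\le p|E|$, we have $\Gamma\ge1$. The first theorem expresses the modulus through this number.

**Theorem 2.1.** *Assume $(A1)$, and let $2\le q\le\infty$ and $0<\delta\le1$. There exist $\bar w\in\mathcal W$ and $w$ such that $(P(w))$ is feasible, $\|w-\bar w\|_\infty\le\delta$ and*

$$\|\hat u_w-\hat u_{\bar w}\|_q\ge2^{-8}p^{-3}\min\{\delta^{1/q},\Gamma^{2-2/q}\delta\}. \tag{2.1}$$

*If $(A2)$ also holds, then*

$$\omega_q(\delta)\le2^{12}p^{8}\min\{\delta^{1/q},\Gamma^{2-2/q}\delta\}. \tag{2.2}$$

Let $\kappa=0.2436\ldots$ be the unique positive root of

$$\tfrac12\log(1+\kappa^{-2})=1+\kappa\big(\tfrac\pi2+\arctan\kappa\big). \tag{2.3}$$

**Theorem 2.2.** *For $0<\varepsilon\le1$,*

$$ce^{\kappa/\sqrt\varepsilon}\le\Gamma(\varepsilon,K)\le Ce^{\kappa/\sqrt\varepsilon}. \tag{2.4}$$

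*Consequently, for problem* (1.1)–(1.4), *uniformly in $2\le q\le\infty$ and $0<\alpha\le1$,*

$$\log l_q(\alpha)=\frac{2\kappa\,(\alpha-1/q)^+}{\sqrt\varepsilon}+O\Big(\log\frac2\varepsilon\Big). \tag{2.5}$$

By (2.1) and (2.4), a perturbation of size $Ce^{-2\kappa/\sqrt\varepsilon}$ can move the control by $2^{-8}\varepsilon^3$ in $L^\infty$. Hence the exponential constant in (1.5) can be avoided only on an exponentially small neighborhood of $\bar w$.

**Theorem 2.3.** *There are absolute constants $c_0,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, $(A1)$ holds and*

$$\|\mu I+V-K\|\le\varepsilon, \tag{2.6}$$

*then $\Gamma(\mu,V)\ge e^{c_0/\sqrt\varepsilon}$. Consequently,*

$$l_\infty(\alpha)\ge2^{-8}p^{-3}e^{2c_0\alpha/\sqrt\varepsilon}\qquad\text{for all }0<\alpha\le1. \tag{2.7}$$

The bound on $\Gamma$ does not depend on $\mu$ or $M$, and (2.7) is exponential whenever $p$ is polynomial in $1/\varepsilon$. Neither $(A2)$ nor causality is assumed. The theorem covers, for instance, the addition to (1.3) of a small damping term $\eta\dot y$, or of a small term generated by an equation that is solved backward in time.

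The last theorem concerns a fixed reference parameter. Consider the problem with two controls

$$\tfrac12\int_0^1(u_1^2+u_2^2)dt\to\min,\quad \dot x_1=u_2,\ \ \dot x_2=u_1,\ \ x(0)=0,\quad x+a+\varepsilon u\le0,\ \ u\le0. \tag{2.8}$$

Its system matrices are nonnegative. Let $a_0(t)=1+1/(3-\log t)$, $a_0(0)=1$ and $\bar a=(a_0,a_0)$.

**Theorem 2.4.** *For every sufficiently small $\varepsilon>0$, the solution $(\bar x,\bar u)$ of* (2.8) *at $\bar a$ satisfies $\bar x_i+\bar a_i\ge\varepsilon/9$, $i=1,2$, and there is a continuous parameter $a$ such that*

$$\|a-\bar a\|_\infty\le32\varepsilon^{-2}e^{-2/\varepsilon},\qquad\|\hat u_a-\bar u\|_\infty\ge1/400 .$$

## 3. AUXILIARY RESULTS

Hypothesis $(A1)$ is assumed throughout this section. It implies that $H$ is compact on $L^2$ and that

$$\|Hv\|_\infty\le p\|v\|_1,\qquad\|H^*v\|_\infty\le p\|v\|_1. \tag{3.1}$$

The optimality system of $(P(w))$, for $u,\theta,\vartheta\in L^2$, is

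$$\begin{gathered}u-b+T^*\theta+\vartheta=0,\\ \theta\ge0,\quad Tu+a/\mu\le0,\quad\theta\,(Tu+a/\mu)=0,\\ \vartheta\ge0,\quad u\le0,\quad\vartheta u=0.\end{gathered} \tag{3.2}$$

By convexity, (3.2) implies $u=\hat u_w$.

**Lemma 3.1.** *Assume $(A2)$ and $\|w\|_\infty\le2$. Then* (3.2) *has a solution. Every solution satisfies $\|\theta\|_2\le4p$, $-8p^2\le u\le0$ and*

$$u=\min\{b-H^*\theta,\ -Hu-a/\mu,\ 0\}. \tag{3.3}$$

*Proof.* The constant control $-2/\mu$ is feasible. Hence $u=\hat u_w$ exists, $\|u-b\|_2\le4p$ and $\|u\|_2\le6p$.

By [16], multipliers for a constraint $G(u)\in\mathcal K$, with $\mathcal K$ a closed convex cone, exist if $\operatorname{range}G'(u)-\mathcal K$ is the whole space. This holds here: for $e_1,e_2\in L^2$, the function $v=-|e_1|-|e_2|$ satisfies $Tv\le e_1$ and $v\le e_2$.

Since $H^*\theta\ge0$, we have $0\le\theta\le b-u$, so $\|\theta\|_2\le4p$. By (3.2), $u$ does not exceed any of the three terms in (3.3). Where it is smaller than the last two, $\theta=\vartheta=0$ and it equals the first. Finally, (3.1) and (3.3) give $|u|\le\max\{2+4p^2,6p^2+2p\}\le8p^2$. □

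**Lemma 3.2.** *Suppose that $\nu:=\inf\{\|T_Ev\|_2:v\in L^2(E),\ \|v\|_2=1\}\le1/2$. Then there are unit vectors $\phi,\psi\in L^2(E)$ with*

$$T_E\phi=\nu\psi,\qquad T_E^*\psi=\nu\phi,\qquad\|\phi\|_\infty\le2p,\qquad\|\psi\|_\infty\le2p.$$

*Proof.* The operator $T_E^*T_E-I$ is compact and self-adjoint, so $\nu^2-1<0$ is an eigenvalue. Let $\phi$ be a unit eigenvector. If $\nu>0$, put $\psi=T_E\phi/\nu$. If $\nu=0$, the Fredholm alternative provides a unit vector $\psi\in\ker T_E^*$.

By (3.1), both $\phi-\nu\psi=-1_EH\phi$ and $\psi-\nu\phi=-1_EH^*\psi$ are bounded by $p$. Solving for $\phi$ and $\psi$ gives the bound $p/(1-\nu)\le2p$. □

**Lemma 3.3.** (i) *For every measurable $E\subset[0,\infty)$, the solutions of $y''+1_Ey=0$ satisfy*

$$|(y,y')(s)|\le Ce^{\kappa(s-s_0)}|(y,y')(s_0)|,\qquad s\ge s_0\ge0.$$

(ii) *Let $\ell=\frac\pi2+\arctan\kappa$, $\Pi=\ell+1/\kappa$ and $E_*=\bigcup_{j\ge0}[j\Pi,j\Pi+\ell]$. For $E=E_*$ there is a solution $y_*\ne0$ with $y_*(s+\Pi)=-e^{\kappa\Pi}y_*(s)$.*

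*Proof.* (i) For a nonzero solution write $y=\varrho\sin\varphi$ and $y'=\varrho\cos\varphi$. On $E$ we have $\varphi'=1$ and $(\log\varrho)'=0$. Off $E$ we have $\varphi'=\cos^2\varphi$ and $(\log\varrho)'=\sin\varphi\cos\varphi$. The function

$$m(\varphi)=(\tan\varphi-\kappa\tan^2\varphi)^+-\kappa$$

extends to a continuous $\pi$-periodic function, and in both cases $(\log\varrho)'-\kappa\le m(\varphi)\varphi'$. By (2.3),

$$\int_0^\pi m\,d\varphi=\int_0^{1/\kappa}\frac{x-\kappa x^2}{1+x^2}dx-\pi\kappa=0.$$

Thus $m$ has a bounded primitive, and integration proves (i).

(ii) Start from $(y,y')=(1/\kappa,1)$. At time $\ell$ the state is $(0,-\sqrt{1+\kappa^{-2}})$, and at time $\Pi$ it is $-\sqrt{1+\kappa^{-2}}\,(1/\kappa,1)$. By (2.3), $\sqrt{1+\kappa^{-2}}=e^{\kappa\Pi}$. □

The next lemma replaces the sets in Definition 2.2 by densities.

**Lemma 3.4.** *If $\Gamma<\infty$, then for all measurable $\rho:[0,1]\to[0,1]$ and all $z\in L^2$,*

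$$\int_0^1\rho z^2dt\le\Gamma^2\int_0^1\rho\,\big(z+H(\rho z)\big)^2dt.$$

*Proof.* Split $[0,1]$ into $j$ equal intervals. From each take a subinterval whose length is the integral of $\rho$ over that interval, and call the union $E_j$. Then $1_{E_j}\to\rho$ weakly$^*$ in $L^\infty$. Hence $1_{E_j}z\rightharpoonup\rho z$ in $L^2$, and $H(1_{E_j}z)\to H(\rho z)$ strongly. It remains to pass to the limit in

$$\int_0^11_{E_j}z^2dt\le\Gamma^2\int_0^11_{E_j}\big(z+H(1_{E_j}z)\big)^2dt.\qquad\square$$

We now construct oscillators that encode $N$ signs. Let $\ell_0=13\pi/8$ and $R=N\ell_0$, and divide $[0,R]$ into $N$ cells of length $\ell_0$. For $\xi\in\{-1,1\}^N$, let the step function $\gamma_\xi$ take the following successive values on the $j$th cell:

- on an interval of length $\pi$, the value $1$ if $\xi_j=1$ and the value $4$ if $\xi_j=-1$;
- on an interval of length $\pi/2$, the value $1$;
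- on an interval of length $\pi/8$, the value $16$.

Put $\chi(\xi)=\xi_1\cdots\xi_N$.

**Lemma 3.5.** *For $\xi\in\{-1,1\}^N$, $f\in L^2(0,R)$ and $\beta\in\mathbb R$, the problem*

$$y''+\gamma_\xi y=\gamma_\xi f,\qquad y(0)=0,\quad y'(R)=\beta \tag{3.4}$$

*has a unique solution. If $f=0$ and $\beta=1$, then $y'(0)=4^{-N}\chi(\xi)$.*

*Write $y''=G(\xi)f+\beta e(\xi)$. Then $e$ and $G$ extend to polynomials in $\xi\in\mathbb C^N$, with values in the complex space $L^2(0,R)$ and in its bounded operators, such that*

$$\|G(\xi)\|\le C_0,\quad\|e(\xi)\|_2\le C_0\qquad\text{if }\max_j|\xi_j|\le2. \tag{3.5}$$

*The constant $C_0\ge4$ does not depend on $N$.*

*Proof.* The transition matrix of the homogeneous equation over the $j$th cell is

$$\begin{pmatrix}0&1/4\\-4&0\end{pmatrix}\begin{pmatrix}0&1\\-1&0\end{pmatrix}(-\xi_jI)=\xi_j\begin{pmatrix}1/4&0\\0&4\end{pmatrix}.$$

Let $y_j=y(j\ell_0)$ and $z_j=y'(j\ell_0)$. Let $f_j$ and $v_j$ be the restrictions of $f$ and $y''$ to the $j$th cell, translated to $[0,\ell_0]$. Variation of constants and the identity $1/\xi_j=\xi_j$ give

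$$y_j=\frac{\xi_j}4y_{j-1}+P(\xi_j)f_j,\qquad z_{j-1}=\frac{\xi_j}4z_j+Q(\xi_j)f_j,\qquad v_j=Z(\xi_j)(y_{j-1},z_{j-1},f_j). \tag{3.6}$$

Here $P(\pm1)$, $Q(\pm1)$ and $Z(\pm1)$ are bounded linear maps that do not depend on $j$ or $N$. The first two relations are exactly the conditions for solutions on adjacent cells to match. We solve the first forward from $y_0=0$ and the second backward from $z_N=\beta$. This proves existence, uniqueness and the formula for $y'(0)$.

Extend $P$, $Q$ and $Z$ affinely to complex arguments. On the disc of radius $2$ their norms are bounded by an absolute constant $C_1$. Now (3.6) defines $(v_j)$ as a polynomial in $\xi\in\mathbb C^N$. If all $|\xi_j|\le2$, then $|\xi_j/4|\le1/2$, and the triangle inequality in $\ell^2$ yields

$$\Big(\sum_{j=0}^{N-1}|y_j|^2\Big)^{1/2}\le2C_1\|f\|_2,\qquad\Big(\sum_{j=0}^{N-1}|z_j|^2\Big)^{1/2}\le|\beta|+2C_1\|f\|_2.$$

The third relation in (3.6) then gives (3.5). □

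## 4. THE PROOF OF THEOREM 2.1

• **Step 1.** *The lower bound when $\Gamma\le16p$.*

Take $\bar w=(-1,0)$ and $w=(-1,-\delta/M)$. In both problems the unconstrained minimizer is feasible. So $\hat u_{\bar w}=0$, $\bar w\in\mathcal W$ and $\hat u_w=-\delta/M$. Since $\delta/M\ge\delta/p\ge2^{-8}p^{-3}\Gamma^2\delta$, we obtain (2.1).

• **Step 2.** *The lower bound when $\Gamma>16p$.*

Put $\lambda=\max\{\delta,\Gamma^{-2}\}\le1$. The infimum over $E$ of the number $\nu$ in Lemma 3.2 is $1/\Gamma$. We can therefore choose $E$ with

$$\nu\le\frac1{16p},\qquad\nu^2\le4\lambda.$$

Let $\phi,\psi$ be given by that lemma. Since $\|\psi\|_2=1$ and $|\psi|\le2p$, the set $\{|\psi|\ge1/2\}$ has measure at least $3/(16p^2)$. Choose a subset $A$ of it with $|A|=\lambda/(16p^2)$, and define

$$r=1_A\psi,\qquad h=-T_E^*(\psi-r)=-\nu\phi+r+1_EH^*r.$$

We have $\|r\|_1\le\lambda/(8p)$, so $|Hr|$ and $|H^*r|$ are at most $\lambda/8$. It follows that $\|h-r\|_\infty\le1/4$ and $\|h\|_1\le1$. Hence

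$$|h|\ge\tfrac14\ \text{ on }A,\qquad |h|,\ |Th|,\ |\psi-r|,\ |H^*(\psi-r)|\le4p\ \text{ on }[0,1]. \tag{4.1}$$

On $E\setminus A$ we have $Th=-\nu^2\psi+Hr+T(1_EH^*r)$, and so

$$|Th|\le8p\lambda+\lambda/8+(1+p)\lambda/8\le9p\lambda\quad\text{on }E\setminus A. \tag{4.2}$$

With $E^c=[0,1]\setminus E$, define

$$\bar u=-\frac{1_E+1_A}{4M},\qquad\bar\theta=\frac{1_{E\setminus A}}{4p},\qquad\bar\vartheta=\frac{1_{E^c}}{4p},$$

$$\bar a=\frac{1_E-1_{E^c}}{4p}-V\bar u,\qquad\bar b=\bar u+T^*\bar\theta+\bar\vartheta.$$

The function $T\bar u+\bar a/\mu$ vanishes on $E\setminus A$ and equals $-1/(4M)$ elsewhere. Thus (3.2) holds for $\bar w=(\bar a,\bar b)$. Moreover, $|\bar a|\le3/4$, $|\bar b|\le1$ and $|g_{\bar w}|=1/(4p)$, so $\bar w\in\mathcal W$.

Next let $\tau=\delta/(16p^2\lambda)$, and put

$$u=\bar u+\tau h,\qquad\theta=\bar\theta+\tau(\psi-r),\qquad\vartheta=\bar\vartheta-\tau1_{E^c}H^*(\psi-r),$$

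$$a=\bar a-\tau\mu1_{E\setminus A}Th,\qquad b=\bar b.$$

The first equation of (3.2) holds by the definition of $h$. The multiplier $\theta$ is supported in $E\setminus A$, where $Tu+a/\mu=0$. The multiplier $\vartheta$ is supported in $E^c$, where $u=0$. The four inequalities in (3.2) follow from (4.1), because $4p\tau\le1/(4p)\le1/(4M)$. Therefore $u=\hat u_w$.

By (4.2), $\|w-\bar w\|_\infty\le9p\lambda\tau\le\delta$. By (4.1),

$$\|u-\bar u\|_q\ge\frac\tau4|A|^{1/q}\ge2^{-8}p^{-3}\delta\lambda^{1/q-1},$$

which is (2.1).

• **Step 3.** *An upper bound that does not involve $\Gamma$.*

Assume $(A2)$. Let $\bar w\in\mathcal W$ and $\|w-\bar w\|_\infty\le\delta$. Apply Lemma 3.1 to both parameters, denote differences by $\Delta$, and put $X=\|\Delta u\|_2$ and $Y=\|\Delta\theta\|_2$. Complementarity gives

$$\langle\Delta\theta,T\Delta u+\Delta a/\mu\rangle\ge0,\qquad\langle\Delta\vartheta,\Delta u\rangle\ge0.$$

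We test the difference of the first equations in (3.2) with $\Delta u$, and we also subtract the two formulas (3.3). This yields

$$X^2\le\delta X+p\delta Y,\qquad\|\Delta u\|_\infty\le\max\{\delta+pY,\ pX+p\delta\}. \tag{4.3}$$

Since $Y\le8p$, we get $X\le4p\sqrt\delta$. Lemma 3.1 also gives $\|\Delta u\|_\infty\le8p^2$. By interpolation,

$$\|\Delta u\|_q\le8p^2\delta^{1/q}. \tag{4.4}$$

• **Step 4.** *The Lipschitz bound.*

If $\delta>2^{-9}p^{-6}$, then (4.4) gives $\|\Delta u\|_q\le2^{12}p^8\delta$, and (2.2) follows. Otherwise,

$$\|g_w-g_{\bar w}\|_\infty\le MX+\delta\le5p^2\sqrt\delta<\frac1{4p}.$$

Hence $g_w$ and $g_{\bar w}$ are both positive on $E:=\{g_{\bar w}>0\}$ and both negative off $E$. On $E$ both controls are negative, so both multipliers $\vartheta$ vanish. Off $E$ both mixed constraints are inactive, so both multipliers $\theta$ vanish. Therefore $T_E^*\Delta\theta=1_E(\Delta b-\Delta u)$, and

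$$Y\le\Gamma(X+\delta). \tag{4.5}$$

If $E$ is a null set, then $Y=0$ and (4.5) is trivial.

With $D=p\Gamma\delta$, (4.3) and (4.5) give $X^2\le2DX+D^2$. Thus

$$X\le3p\Gamma\delta,\qquad Y\le4p\Gamma^2\delta,\qquad\|\Delta u\|_\infty\le5p^2\Gamma^2\delta. \tag{4.6}$$

Interpolation gives $\|\Delta u\|_q\le5p^2\Gamma^{2-2/q}\delta$. Together with (4.4), this proves (2.2). □

## 5. THE PROOF OF THEOREM 2.2

Let $K_R$ denote double integration from $0$ on $L^2(0,R)$. The unitary map induced by $s=Rt$ carries $R^2K$ to $K_R$. With $R=\varepsilon^{-1/2}$, it carries $T$ to $I+K_R$. For $v\in L^2(E)$ and $y=K_Rv$, the equation $T_Ev=f$ becomes

$$y''+1_Ey=f,\qquad y(0)=y'(0)=0.$$

• **Step 1.** *The upper bound in* (2.4).

By Lemma 3.3(i), $|y(s)|\le C\int_0^se^{\kappa(s-s')}|f(s')|ds'$. Young's inequality gives $\|y\|_2\le Ce^{\kappa R}\|f\|_2$. A bound of the same form follows for $v=f-1_Ey$.

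• **Step 2.** *The lower bound in* (2.4).

Since $\Gamma\ge1$, we may assume $R\ge2\Pi$. Fix a smooth function $\zeta$ that vanishes near $0$ and equals $1$ on $[\ell,\infty)$. Take $E=E_*\cap[0,R]$ and $y=\zeta y_*$. Then $v=y''$ belongs to $L^2(E)$. The function $T_Ev=\zeta''y_*+2\zeta'y_*'$ is supported in $[0,\ell]$ and does not depend on $R$. For $j=\lfloor R/\Pi\rfloor-1$ we have $v=-y_*$ on $[j\Pi,j\Pi+\ell]$. By Lemma 3.3(ii),

$$\|v\|_2\ge e^{\kappa j\Pi}\|y_*\|_{L^2(0,\ell)}\ge ce^{\kappa R}.$$

• **Step 3.** *The Hölder constants.*

The two terms of the minimum in Theorem 2.1 agree at $\delta=\Gamma^{-2}$. Hence

$$\sup_{0<\delta\le1}\delta^{-\alpha}\min\{\delta^{1/q},\Gamma^{2-2/q}\delta\}=\Gamma^{2(\alpha-1/q)^+}.$$

Now (2.5) follows from Theorem 2.1 and (2.4). □

**Remark 5.1.** Both constraints are needed for this growth. Without (1.3), $\hat u_w=\min\{b,0\}$ has Lipschitz constant $1$. Without (1.4), we have $T^*\Delta\theta=\Delta b-\Delta u$ for any two parameters, and

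$$(T^{-1}f)(t)=f(t)-\varepsilon^{-1/2}\int_0^t\sin\frac{t-s}{\sqrt\varepsilon}\,f(s)ds.$$

So (4.3), (4.5) and (4.6) hold with $2\varepsilon^{-1/2}$ in place of $\Gamma$. The Lipschitz constant in $L^\infty$ is then at most $20\varepsilon^{-3}$.

The order two is also needed. If (1.2) is replaced by $\dot y=u$, $y(0)=0$, then $\langle Vv,v\rangle=\frac12(\int_0^1v\,dt)^2\ge0$, and $\Gamma=1$.

## 6. THE PROOF OF THEOREM 2.3

A noncausal perturbation can make any single resonant oscillator well conditioned, so we use all $2^N$ oscillators of Lemma 3.5 together. To each we attach a number $\sigma(\xi)$ that is small only if the perturbed operator is nearly singular. A degree argument forces $\sigma$ to have the sign of parity, while analyticity makes it almost orthogonal to parity.

• **Step 1.** *Rescaling.*

We may assume $\Gamma<\infty$. Since $V-K$ is compact, testing (2.6) on a weakly null sequence of unit vectors gives $\mu\le\varepsilon$. Hence $\|V-K\|\le2\varepsilon$.

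Let $N$ be the largest integer for which $R=N\ell_0$ satisfies $4C_0\varepsilon R^2\le1$. For small $\varepsilon$ we have $N\ge c/\sqrt\varepsilon$. The substitution $s=Rt$ carries $R^2V$ to $K_R+B$, where $B$ is compact and

$$\|B\|\le2\varepsilon R^2\le\frac1{2C_0}. \tag{6.1}$$

Let $\xi\in\{-1,1\}^N$, $0<\tau\le1$ and $v\in L^2(0,R)$. In the rescaled variable, apply Lemma 3.4 with $\rho=\mu R^2\tau\gamma_\xi$ and $z=v/(\tau\gamma_\xi)$. This is allowed because $\rho\le16\varepsilon R^2\le1$. Since $1\le\gamma_\xi\le16$, we obtain

$$\|v\|_2\le4\Gamma\,\|v+\tau\gamma_\xi(K_R+B)v\|_2. \tag{6.2}$$

• **Step 2.** *The function $\sigma$.*

For $\xi\in\mathbb C^N$ with $\max_j|\xi_j|<2$, define

$$v(\xi)=(I+G(\xi)B)^{-1}e(\xi),\qquad\sigma(\xi)=1-\int_0^Rv(\xi)\,ds.$$

By (3.5) and (6.1), the Neumann series converges uniformly and $\|v(\xi)\|_2\le2C_0$. Thus $\sigma$ is holomorphic on this polydisc, and

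$$|\sigma(\xi)|\le3C_0\sqrt R. \tag{6.3}$$

If $\xi\in\{-1,1\}^N$, then $v(\xi)=y''$, where $y$ solves (3.4) with $f=-Bv(\xi)$ and $\beta=1$. In particular, $y'(0)=\sigma(\xi)$. Writing $\iota(s)=s$, we have $y=K_Rv(\xi)+\sigma(\xi)\iota$. Hence

$$v(\xi)+\gamma_\xi(K_R+B)v(\xi)=-\sigma(\xi)\gamma_\xi\iota. \tag{6.4}$$

• **Step 3.** *We show that $\chi(\xi)\sigma(\xi)>0$ for every $\xi\in\{-1,1\}^N$.*

We use the Leray–Schauder index of an invertible operator of the form identity plus compact on the real space $L^2(0,R)$ (see [6, Chapter 2]). It equals $(-1)^n$, where $n$ is the total algebraic multiplicity of the negative eigenvalues. It is multiplicative, and it is constant along norm-continuous paths of such operators.

Fix $\xi$. For $0\le\tau\le1$, put

$$\mathcal A_\tau=I+\gamma_\xi(K_R+\tau B),\qquad\mathcal D_\tau z=\mathcal A_\tau z-\gamma_\xi\iota\int_0^Rz\,ds.$$

The operators $I+\tau\gamma_\xi(K_R+B)$ are injective by (6.2), and hence invertible. The Volterra operators $I+\tau\gamma_\xi K_R$ are also invertible. These two paths join $I$ to $\mathcal A_1$ and $\mathcal A_0$, so

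$$\operatorname{ind}\mathcal A_0=\operatorname{ind}\mathcal A_1=1.$$

The function $y=K_Rz-\iota\int_0^Rz\,ds$ satisfies $y''=z$ and $y(0)=y'(R)=0$, and $\mathcal D_0z=y''+\gamma_\xi y$. By Lemma 3.5, $\mathcal D_0$ is invertible and $\mathcal D_0G(\xi)f=\gamma_\xi f$. Therefore $\mathcal D_\tau=\mathcal D_0(I+\tau G(\xi)B)$ is invertible for all $\tau\in[0,1]$, and

$$\operatorname{ind}\mathcal D_0=\operatorname{ind}\mathcal D_1.$$

By (6.4) and the definition of $\sigma$, we have $\mathcal D_1v(\xi)=-\gamma_\xi\iota$. Consequently,

$$\mathcal D_1^{-1}\mathcal A_1z=z-v(\xi)\int_0^Rz\,ds.$$

This is an invertible rank-one perturbation of $I$ with determinant $\sigma(\xi)$. So $\sigma(\xi)\ne0$, and the index of this operator is $\operatorname{sign}\sigma(\xi)$. The same computation with $B=0$ shows that $\mathcal D_0^{-1}\mathcal A_0$ has determinant $1-\int_0^Re(\xi)ds=4^{-N}\chi(\xi)$. We conclude that

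$$\operatorname{sign}\sigma(\xi)=\operatorname{ind}\mathcal D_1=\operatorname{ind}\mathcal D_0=\chi(\xi).$$

• **Step 4.** *Some value of $\sigma$ is exponentially small.*

For complex $\zeta$ with $|\zeta|<2$, let

$$F(\zeta)=2^{-N}\sum_{\xi\in\{-1,1\}^N}\chi(\xi)\,\sigma(\zeta\xi).$$

A monomial of degree less than $N$ omits some variable $\xi_j$, so its product with $\chi$ sums to zero over $\{-1,1\}^N$. Expanding $\sigma$ in its Taylor series, we see that $F$ vanishes to order at least $N$ at $0$. By (6.3) and the Schwarz lemma,

$$|F(1)|\le3C_0\sqrt R\,2^{-N}.$$

By Step 3, $F(1)$ is the mean of the numbers $|\sigma(\xi)|$. Hence there is $\xi\in\{-1,1\}^N$ with

$$|\sigma(\xi)|\le3C_0\sqrt R\,2^{-N}. \tag{6.5}$$

• **Step 5.** *Conclusion.*

For small $\varepsilon$, the right-hand side of (6.5) is at most $1/2$. Then $\int_0^Rv(\xi)ds\ge1/2$, and so $\|v(\xi)\|_2\ge1/(2\sqrt R)$. From (6.2) with $\tau=1$, (6.4) and (6.5),

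$$\frac1{2\sqrt R}\le4\Gamma\cdot16R^{3/2}|\sigma(\xi)|\le192\,C_0\Gamma R^2\,2^{-N}.$$

Thus $\Gamma\ge2^N/(384\,C_0R^{5/2})$. Since $R=N\ell_0$ and $N\ge c/\sqrt\varepsilon$, we get $\Gamma\ge e^{c_0/\sqrt\varepsilon}$ for $\varepsilon\le\varepsilon_0$, with absolute constants $c_0$ and $\varepsilon_0$. Taking $q=\infty$ and $\delta=e^{-2c_0/\sqrt\varepsilon}$ in (2.1) gives (2.7). □

**Remark 6.1.** The condition $\mu>0$ is natural: if $\mu\le0$, the constraints of $(P(w))$ imply the pure state constraint $Vu+a\le0$.

The theorem does not extend to penalization. Suppose that (1.3) is dropped and $\frac1{2\varepsilon}\|m\|_2^2$, with $m=(Ku+a)^+$, is added to (1.1). Then $u=\min\{0,b-\varepsilon^{-1}K^*m\}$. For two parameters at distance $\delta$, monotonicity gives

$$\|\Delta u\|_2^2+\varepsilon^{-1}\|\Delta m\|_2^2\le\delta\|\Delta u\|_2+\varepsilon^{-1}\delta\|\Delta m\|_2.$$

Hence $\|\Delta m\|_2\le2\delta$ and $\|\Delta u\|_\infty\le3\delta/\varepsilon$. For this problem, penalization is therefore exponentially more stable in the worst case than any regularization in Theorem 2.3 with $p$ polynomial in $1/\varepsilon$.

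## 7. THE PROOF OF THEOREM 2.4

In this example the growth comes from the mode $x_1-x_2$, which is unstable when both mixed constraints are active. Let $(Sf)(t)=\int_0^tf\,ds$, $Hu=\varepsilon^{-1}(Su_2,Su_1)$ and $T=I+H$. System (3.2), read componentwise with $\mu=\varepsilon$ and $b=\vartheta=0$, is sufficient for optimality in (2.8). With $\Lambda(t)=3-\log t$, we have on $(0,1]$

$$a_0'=\frac1{t\Lambda^2}\ge\frac19,\qquad a_0''=-\frac{\Lambda-2}{t^2\Lambda^3}\le-\frac1{3t^2\Lambda^2}. \tag{7.1}$$

• **Step 1.** *The reference solution.*

Define continuous functions $U$ and $\Theta$ by $\varepsilon U+SU=a_0$ and $\Theta+\varepsilon^{-1}S^*\Theta=U$. Explicitly,

$$\varepsilon U(t)=e^{-t/\varepsilon}+\int_0^te^{-(t-s)/\varepsilon}a_0'(s)ds,\qquad\Theta(t)=U(t)-\frac1\varepsilon\int_t^1e^{-(s-t)/\varepsilon}U(s)ds.$$

By (7.1) and $a_0(1)-a_0(0)=1/3$, we have $\varepsilon/9\le\varepsilon U\le e^{-t/\varepsilon}+1/3$. Hence $\Theta\le4/(3\varepsilon)$ and $\varepsilon\Theta(0)\ge1-\frac12-\frac13>0$. Differentiation on $(0,1]$ gives

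$$\Theta''-\varepsilon^{-2}\Theta=a_0''/\varepsilon,\qquad\Theta'(1)=a_0'(1)/\varepsilon.$$

Let $\psi(t)=e^{-t/\varepsilon}+e^{(t-2)/\varepsilon}$ and $W=\Theta/\psi$. Since $\psi''=\varepsilon^{-2}\psi$ and $\psi'(1)=0$,

$$\varepsilon\psi(t)^2W'(t)=\psi(1)a_0'(1)+\int_t^1\psi\,|a_0''|\,ds>0. \tag{7.2}$$

So $W$ is increasing and $\Theta>0$. Therefore $\bar u=-(U,U)$ and $\bar\theta=(\Theta,\Theta)$ satisfy the optimality system at $\bar a$. Moreover, $\bar x_i+\bar a_i=\varepsilon U\ge\varepsilon/9$.

• **Step 2.** *The growth of $W$ near $0$.*

Let $\lambda=e^{-2/\varepsilon}$. Then $2\lambda\le\varepsilon$, and $1/e\le\psi\le2$ on $[0,2\lambda]$. For $0<t\le\lambda$, keep only the integral over $[t,2t]$ in (7.2). By (7.1), this gives $W'(t)\ge a_0'(t)/(24e\varepsilon)$. Hence

$$W(\lambda)-W(0)\ge\frac1{24e(3\varepsilon+2)}\ge\frac1{330}.$$

Put $\tau=W(\lambda)\le4/\varepsilon$ and $r=((\tau\psi-\Theta)^+,0)$. The function $r$ is continuous and supported in $[0,\lambda]$, with

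$$\|r\|_\infty\ge\frac1{330},\qquad\|r\|_1\le\frac{8\lambda}\varepsilon. \tag{7.3}$$

• **Step 3.** *The perturbed solution.*

For $\Psi=(-\psi,\psi)$, direct integration gives

$$T^*\Psi=2e^{(t-2)/\varepsilon}(-1,1),\qquad TT^*\Psi=2\lambda(-1,1).$$

Define

$$\theta=\bar\theta+\tau\Psi+r=\big((\Theta-\tau\psi)^+,\ \Theta+\tau\psi\big),\qquad u=-T^*\theta,\qquad a=-\varepsilon(Tu+r).$$

Then $a$ is continuous, $\theta\ge0$, $Tu+a/\varepsilon=-r\le0$ and $\theta_ir_i=0$. Furthermore,

$$\|u-\bar u+r\|_\infty=\|\tau T^*\Psi+H^*r\|_\infty\le8\varepsilon^{-1}e^{-1/\varepsilon}+8\varepsilon^{-2}\lambda,$$

which tends to $0$ with $\varepsilon$. Since $\bar u_i\le-1/9$ and $r\ge0$, we have $u\le0$ for small $\varepsilon$, and so $u=\hat u_a$. By (7.3), $\|u-\bar u\|_\infty\ge1/400$ for small $\varepsilon$. Finally,

$$a-\bar a=\varepsilon\big(\tau TT^*\Psi+(H+H^*+HH^*)r\big),$$

and therefore $\|a-\bar a\|_\infty\le8\lambda+24\varepsilon^{-2}\lambda\le32\varepsilon^{-2}e^{-2/\varepsilon}$. □
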